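# A SHORT PROOF OF POINTWISE CONSISTENCY FOR THE NEAREST-NEIGHBOR CLASSIFIER IN RANKING AND SELECTION WITH COVARIATES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Ranking and selection (R&S) with covariates asks for a good choice among $p$ simulated systems once a covariate is revealed. Keslin et al. (2022) run independent R&S procedures at $m$ i.i.d. design points and let the $k$ points nearest to the covariate vote. Suppose that the mean responses are continuous, each run fails with probability at most $\alpha<1/p$, $k\to\infty$, and $k/m\to0$. Their theorem says that the probability of good selection then tends to one at every point in the support of the covariate distribution. We give a two-paragraph proof under the same assumptions by polling a random subset of the voters. It needs no law of large numbers, stochastic ordering, variance calculation, or Hoeffding inequality, and it yields an explicit finite-sample bound.

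## 1 INTRODUCTION

A ranking and selection (R&S) procedure uses simulation to choose one of finitely many systems. Its quality is often measured by the probability of good selection (PGS), the chance that the chosen system has a mean within $\delta$ of the largest. In R&S with covariates (R&S+C) the means depend on a covariate, which may be revealed too late for any further simulation.

Keslin et al. (2022) treat this as a classification problem. They solve R&S problems in advance at $m$ covariate values, and answer a new query by a plurality vote of its $k$ nearest neighbors (KNN). Their main theorem concerns continuous means, an i.i.d. design, and independent runs with PGS at least $1-\alpha>1-1/p$, where $p$ is the number of systems. It says that the PGS of the vote tends to one at each support point when $k\to\infty$ and $k/m\to0$.

This paper gives a simpler proof of that theorem. The idea is to inspect $r$ neighbors chosen at random. The chance that all $r$ of their runs failed is at most $\alpha^r$. But if the neighbors are close to the query and a bad system wins, then at least a fraction $1/p$ of their runs failed, and the same chance is at least about $(1/p)^r$. Since $\alpha<1/p$, this situation must be rare.

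Section 2 identifies the earlier work on which we draw. Section 3 defines the classifier, proves the theorem, and compares the proof with the original.

## 2 LITERATURE

Frequentist guarantees for R&S+C were obtained by Shen et al. (2021) for means that are linear in the covariate. The result proved here is Theorem 1 of Keslin et al. (2022), and theirs is the only earlier proof of it that we know. They choose a ball around the query on which bad systems stay bad, and use Hoeffding's inequality to place the neighbors in that ball. Conditional on this event, they compare the votes stochastically with i.i.d. Bernoulli variables and apply the weak law of large numbers. We keep their ball and, in an equivalent form, their count of the votes needed to win. We replace both probability estimates. The later paper of Keslin et al. (2025) pursues other guarantees: existence of a design with a pointwise PGS guarantee, and a post-experiment bound on the optimality gap.

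That nearest neighbors approach any support point is classical (Cover and Hart 1967; Devroye et al. 1996, Chapter 5). Finite-sample analyses such as Chaudhuri and Dasgupta (2014) and Biau and Boyer (2026) use a Chernoff bound for the locations of the neighbors and Hoeffding's inequality for their votes. The pointwise result of Biau and Boyer assumes Lipschitz label probabilities and a unique most likely label. Neither is available here, because only the means are assumed continuous and several systems may be good.

The polling device comes from combinatorial proofs of Chernoff's bound. Bounding a tail through the probability that every indicator in a subset equals one appears in Schmidt et al. (1995) and Impagliazzo and Kabanets (2010). The version with subsets of fixed size in Linial and Luria (2014) is closest to ours. Our contribution is to apply the device directly to the winner of the vote, where a crude form of it suffices. No result from any of these papers is assumed below.

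## 3 CONSISTENCY BY POLLING

### 3.1 The R&S+C Classifier

Let $\mu_j(\boldsymbol{x})$ be the mean performance of system $j\in\{1,\ldots,p\}$ at covariate value $\boldsymbol{x}\in\mathscr{X}$, and let $\mu^\star(\boldsymbol{x})=\max_j\mu_j(\boldsymbol{x})$. Call system $j$ *bad at* $\boldsymbol{x}$ if $\mu^\star(\boldsymbol{x})-\mu_j(\boldsymbol{x})>\delta$.

The R&S procedure is run once for each entry of the design $\mathscr{D}_m=(\boldsymbol{X}_1,\ldots,\boldsymbol{X}_m)$, giving selections $\mathscr{R}_m=(R_1,\ldots,R_m)$. We say that run $i$ *fails* if $R_i$ is bad at $\boldsymbol{X}_i$. For $1\le k\le m$, let $\mathrm{T}(\boldsymbol{x},\mathscr{D}_m,k)$ contain the indices of the $k$ design points nearest to $\boldsymbol{x}$. Each of these neighbors votes for its own selection, and the classifier returns a winner:

$$
\mathrm{KNN}(\boldsymbol{x},\mathscr{D}_m,\mathscr{R}_m,k)\in\operatorname*{argmax}_{j=1,\ldots,p}\ \#\{i\in\mathrm{T}(\boldsymbol{x},\mathscr{D}_m,k):R_i=j\}.
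$$

As in Keslin et al. (2022), the neighbors are determined from the design. Thus ties in distance may be resolved by any rule that does not consult the selections. Ties in the vote may be resolved in any way at all. The future covariate $\boldsymbol{X}$ is independent of the offline experiment, so conditioning on $\boldsymbol{X}=\boldsymbol{x}_0$ only fixes the query.

### 3.2 The Consistency Guarantee

The assumptions, and their numbering, are those of Keslin et al. (2022):

- **(A1)** The covariate space $\mathscr{X}$ is a subset of $\Re^d$.
- **(A2)** The covariate $\boldsymbol{X}$ has distribution $F$, whose support is $\mathscr{X}$.
- **(A3)** Each $\mu_j$ is continuous on $\mathscr{X}$.
- **(A4)** A run at any $\boldsymbol{x}\in\mathscr{X}$ fails with probability at most $\alpha$.
- **(A5)** The design consists of the first $m$ terms of an i.i.d. sequence $\boldsymbol{X}_1,\boldsymbol{X}_2,\ldots$ from $F$.
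- **(A6)** Given the design, the $m$ runs are executed independently.
- **(A7)** Distance is Euclidean.

**Theorem 1** (Keslin et al. 2022) Assume (A1)–(A7), $\delta>0$, and $\alpha<1/p$. Let $k=k(m)$ satisfy $k\to\infty$ and $k/m\to0$ as $m\to\infty$. If every ball of positive radius centered at $\boldsymbol{x}_0\in\mathscr{X}$ has positive probability under $F$, then

$$
\lim_{m\to\infty}\Pr\left\{\mu^\star(\boldsymbol{x}_0)-\mu_{\mathrm{KNN}(\boldsymbol{x}_0,\mathscr{D}_m,\mathscr{R}_m,k)}(\boldsymbol{x}_0)\le\delta\ \middle|\ \boldsymbol{X}=\boldsymbol{x}_0\right\}=1 .
$$

For the proof, let $E$ be the event that some system with the most votes at $\boldsymbol{x}_0$ is bad at $\boldsymbol{x}_0$. It suffices to show that $\Pr\{E\}\to0$. Fix $\beta$ with $\alpha<\beta<1/p$, and set $r=\lceil(1/p-\beta)k\rceil$, so that $1\le r\le k$ and $r\to\infty$.

*Proof.* The finitely many gaps $\mu^\star-\mu_j$ are continuous, so there is a ball $B$ centered at $\boldsymbol{x}_0$ such that every system bad at $\boldsymbol{x}_0$ is bad throughout $B\cap\mathscr{X}$. Let $q=\Pr\{\boldsymbol{X}\in B\}>0$, and let $L$ be the event that all $k$ neighbors lie in $B$. The time of the $k$th visit of $\boldsymbol{X}_1,\boldsymbol{X}_2,\ldots$ to $B$ is a sum of $k$ geometric waiting times, so it has mean $k/q$. Since $L$ occurs whenever this time is at most $m$, Markov's inequality gives $\Pr\{L^c\}\le k/(mq)$.

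Now poll $r$ of the $k$ neighbors, uniformly without replacement and without looking at their votes. Let $A$ be the event that every polled run failed. Given the design and the polled indices, these $r$ runs fail independently, each with probability at most $\alpha$, so $\Pr\{A\}\le\alpha^r$. On the other hand, fix any design and selections for which $E\cap L$ occurs. A bad winner has at least $k/p$ votes, and by the choice of $B$ each of them comes from a failed run. Before each draw, therefore, at least $k/p-(r-1)>\beta k$ of the at most $k$ remaining neighbors are failures, so $A$ has conditional probability at least $\beta^r$. Hence

$$
\beta^r\Pr\{E\cap L\}\le\Pr\{A\}\le\alpha^r, \tag{1}
$$

and

$$
\Pr\{E\}\le\Pr\{L^c\}+\Pr\{E\cap L\}\le\frac{k}{mq}+\left(\frac{\alpha}{\beta}\right)^{r}\longrightarrow0. \tag{2}
$$

This proves the theorem. $\square$

**Remark 1** The mean of a waiting time takes the place of Hoeffding's inequality in the original proof. Inequality (1) takes the place of the ordered-neighbor indicators, their stochastic comparison with a Bernoulli sequence, and the weak law. One could instead shorten the original route by computing the conditional variance of the number of failed runs and applying Chebyshev's inequality, which gives a voting error of order $1/k$. The poll only multiplies probabilities, and its voting error is exponentially small in $k$.

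**Remark 2** The inequality in (2) holds for all $1\le k\le m$, with $q$ and $\beta$ independent of $k$ and $m$. It separates the roles of the hypotheses: the first term vanishes because $q>0$ and $k/m\to0$, and the second because $\alpha<1/p$ and $k\to\infty$. The first term is chosen for simplicity and is asymptotically weaker than the Hoeffding estimate. For numerical use it can be replaced by the exact value $\Pr\{L^c\}=\Pr\{\mathrm{Binomial}(m,q)<k\}$.

**Remark 3** The crude count loses nothing in the range of $\alpha$, because the theorem fails at $\alpha=1/p$ for every $p\ge2$. Take $F$ uniform on $[0,1]$, $\mu_1=\cdots=\mu_{p-1}=0$, and $\mu_p=-2\delta$, and let each run return a uniformly random system. Then (A1)–(A7) hold with $\alpha=1/p$. If ties in the vote are broken uniformly, symmetry shows that the bad system wins with probability $1/p$ for all $k$ and $m$.
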